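# A SHORT PROOF THAT ORTHONORMAL ROWS OPTIMIZE THE EXPLICIT RATE BOUND OF LINEARIZED BREGMAN ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider all linear systems equivalent to a given consistent system with nonzero right-hand side. Sun, Zhang and Cheng proved that the row-orthonormal ones have the best rate bound for the linearized Bregman algorithm, where the bound is formed from the explicit restricted strong convexity constant of Lai and Yin. We prove this theorem, with no assumption on the rank, by evaluating a Rayleigh quotient at one vector. We also show that the statement becomes false if the explicit constant is replaced by the best possible one.

**Key words:** *linearized Bregman iteration, precondition, restricted strong convexity, Rayleigh quotient*

**Mathematics Subject Classification:** *65F08, 90C25*

## 1 Introduction

The linearized Bregman (LBreg) algorithm [7] converges linearly [4,8], with a rate bound that depends on how the constraints are written. The main theorem of Sun, Zhang and Cheng [6, Theorem 3.12] says that this bound is best when the constraint matrix has orthonormal rows. In this paper, we give a direct proof of their theorem.

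### 1.1 The LBreg algorithm

As in [6], we assume that $A\in R^{m\times n}$, that $Ax=b$ is consistent, that $b\neq0$, and that $\alpha>0$. We write $\|\cdot\|$ for the Euclidean norm and the spectral norm. Let $x^*\ne0$ be the unique solution of the augmented $\ell_1$ model

$$\min_x\Big\{\|x\|_1+\frac1{2\alpha}\|x\|^2:\ Ax=b\Big\}.\tag{1.1}$$

A system $Mx=z$ is *equivalent* to $Ax=b$ if it has the same solution set. Using it in (1.1) does not change $x^*$. For this system, LBreg is gradient descent on the dual objective

$$g_M(w)=-z^Tw+\frac\alpha2\|\operatorname{shrink}(M^Tw)\|^2,\tag{1.2}$$

where $\operatorname{shrink}(s)=\operatorname{sign}(s)\max\{|s|-1,0\}$ acts entrywise.

A number $\nu>0$ is a *restricted strong convexity (RSC) constant* of $g_M$ if

$$\langle\nabla g_M(w),w-p\rangle\ge\nu\|w-p\|^2\tag{1.3}$$

for all $w$, where $p$ is the minimizer of $g_M$ nearest to $w$. Paper [4] gives an explicit RSC constant $\nu_M$, recalled in Section 2.1. Put $\omega_M=\nu_M/\|M\|^2$. By Theorem 6 in [8], each step of LBreg with step size $1/(\alpha\|M\|^2)$ multiplies the distance to the minimizers by at most $\sqrt{1-\omega_M/\alpha}$. These two results explain why one wants $\omega_M$ to be large. Our proofs use neither of them.

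### 1.2 Earlier arguments

The only proof of the theorem that we have found in the literature is the original one. It passes through five technical lemmas [6, Lemmas 3.6–3.10]. They take a singular value decomposition of $M$, remove the left orthogonal factor and the zero rows, estimate the effect of the diagonal factor, and compare different row-orthonormal systems.

The underlying matrix inequality is known in other settings, and we do not claim it as new. It can be reached in three further ways.

- The closest result is in [2, Lemma 2.8 and Proposition 2.9]. It bounds the reduced minimum modulus of an operator on a subspace by means of the angle between that subspace and the kernel. The proof first treats partial isometries and then uses the polar decomposition.
- Proposition 1 in [5] shows that, among full column-rank matrices $B$ with a given range, orthonormal columns minimize $\|B\|\chi(B)$. Here $\chi(B)$ is the supremum of the norms of the diagonally weighted pseudoinverses. To deduce the theorem, one also needs the formula for $\chi$ in terms of square submatrices [5, Proposition 2], a reduction to such submatrices, and a reduction to full rank. Paper [1] proves the analogous result for Renegar's condition number.
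- One can factor each column submatrix and apply the singular value inequality $\sigma_k(TC)\le\|T\|\sigma_k(C)$ [3, Theorem 3.3.16], which rests on the min–max theorem.

We keep the Rayleigh quotient description of the least positive eigenvalue, which is used in [4,6], and the norm estimate behind [6, (3.17)]. The simplification is that the vectors admissible in the Rayleigh quotient depend only on $\ker M$. A vector that is optimal for the orthonormal system can therefore be tested on $M$ as it stands. This removes the decomposition of $M$ and the invariance lemmas, and it needs no angles, pseudoinverses or min–max theorem.

### 1.3 Organization

Section 2 contains the definitions and the complete proof of the theorem. Section 3 is the conclusion. The Appendix, which the proof does not use, gives the counterexample for the best RSC constant.

## 2 Why Orthonormal Rows?

### 2.1 Preliminaries

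For nonempty $J\subseteq\{1,\dots,n\}$, let $M_J$ consist of the columns of $M$ indexed by $J$. Let $\lambda^{++}_{\min}$ denote the least positive eigenvalue.

**Definition 2.1** ([4,6])**.** For a system $Mx=z$ equivalent to $Ax=b$, set

$$\lambda_M=\min_{J:\,M_J\ne0}\lambda^{++}_{\min}(M_J^TM_J),\qquad \nu_M=c\,\lambda_M,\qquad \omega_M=\frac{\nu_M}{\|M\|^2},\tag{2.1}$$

where

$$c=\min_{i:\,x_i^*\ne0}\frac{\alpha|x_i^*|}{|x_i^*|+2\alpha}.$$

This is the factor $c$ of [4]. In [6, (3.6)] its denominator is printed as $\alpha|x_i^*|+2$. The proof covers both versions, since it uses only that $c$ is positive and independent of $M$.

**Definition 2.2** ([6])**.** $S_A$ is the set of $M\in R^{m\times n}$ such that $Mx=z$ is equivalent to $Ax=b$ for some $z\in R^m$.

For any matrix $C$, the space $(\ker C)^\perp$ has an orthonormal basis of eigenvectors of $C^TC$, and their eigenvalues are exactly the positive ones. For a unit vector $u$ in this space, $\|Cu\|^2$ is thus a weighted average of the positive eigenvalues, and its minimum is the least of them. Hence

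$$\lambda_M=\min_{J,\,u}\big\{\|M_Ju\|^2:\ \|u\|=1,\ u\perp\ker M_J\big\}.\tag{2.2}$$

A zero submatrix admits no such $u$, so it need not be excluded.

### 2.2 Main result

**Theorem 2.3** ([6, Theorem 3.12])**.** *Let $Ax=b$ be consistent with $b\ne0$. Let $Vx=y$ be an equivalent system with $V\in R^{r\times n}$ and $VV^T=I_r$. Then $\omega_M\le\omega_V$ for every equivalent system $Mx=z$, whatever its number of rows, and*

$$\omega_V=\max_{M\in S_A}\omega_M.\tag{2.3}$$

*Proof.* The common solution set is a translate of both $\ker M$ and $\ker V$, so these kernels are equal. Restricting to vectors supported on $J$ gives $\ker M_J=\ker V_J$. Moreover, $V(I-V^TV)=0$ implies $M(I-V^TV)=0$, that is, $M=MV^TV$.

Choose a pair $(J,u)$ attaining the minimum (2.2) for $V$. The same pair is admissible for $M$. Since $\|V^T\|=\|V\|=1$,

$$\lambda_M\le\|M_Ju\|^2=\|MV^TV_Ju\|^2\le\|M\|^2\|V_Ju\|^2=\|M\|^2\lambda_V.\tag{2.4}$$

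Multiplying by $c/\|M\|^2$ gives $\omega_M\le\omega_V$.

Finally, $r=\operatorname{rank}A\le m$. Appending $m-r$ zero rows to $V$ changes neither its norm nor any $V_J^TV_J$, so it gives a member of $S_A$ attaining $\omega_V$. □

The theorem concerns the explicit constant $\nu_M$, which [6, Lemma 3.4] calls the RSC constant. One may ask whether it also holds for the *largest* constant $\hat\nu_M$ satisfying (1.3). The next proposition, proved in the Appendix, rules out that reading.

**Proposition 2.4.** *For $\alpha=1$, there is a consistent system $Ax=b$ with $A\in R^{3\times5}$ and $b\neq0$ such that every equivalent row-orthonormal system $Vx=y$ satisfies*

$$\frac{\hat\nu_V}{\|V\|^2}<\frac{\hat\nu_A}{\|A\|^2}.$$

## 3 Conclusion

Equivalent consistent systems have the same kernel, and hence the same test vectors in (2.2). The theorem of Sun, Zhang and Cheng then reduces to the single line (2.4). It is a statement about the explicit rate bound, and it does not extend to the best RSC constant.

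## Appendix

*The proof of Proposition 2.4:* Let $\delta>0$ be sufficiently small and put $a=2\delta^2$. All constants in $O(\cdot)$ are absolute. Take

$$A=\begin{pmatrix}1&0&\delta&\delta&0\\0&1&-\delta&-\delta&\sqrt\delta\\0&0&\frac12&-\frac12&\sqrt\delta\end{pmatrix},\qquad \bar x=(\delta^{-1}-1+a,\ a,\ 0,\ 0,\ 0)^T,\qquad b=A\bar x.$$

Then $AA^T=\operatorname{diag}(1,1,\frac12)+O(\delta)$, so $\|A\|^2=1+O(\delta)$. The solutions of $\operatorname{shrink}(A^Tp)=\bar x$ form the segment

$$W=\{(\delta^{-1}+a,\ 1+a,\ p_3)^T:\ |p_3|\le2\delta\}.$$

For $w\in R^3$ and $p\in W$, write $d=w-p$ and $s=A^Tw$. Since $\nabla g_A(w)=A(\operatorname{shrink}(s)-\bar x)$,

$$\langle\nabla g_A(w),d\rangle=\sum_{i=1}^5N_i,\qquad N_i=(\operatorname{shrink}(s_i)-\bar x_i)\,(A^Td)_i.\tag{A.1}$$

The function shrink is nondecreasing and 1-Lipschitz, so $N_i\ge(\operatorname{shrink}(s_i)-\bar x_i)^2\ge0$. Thus $\nabla g_A$ vanishes exactly on $W$, and $W$ is the set of minimizers.

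**Step 1: $\hat\nu_V\le\frac{15}8\delta^2$.** We have $A=TV$ and $b=Ty$ with $T=AV^T$ invertible. Hence $g_A(w)=g_V(T^Tw)$ and $\|T^Td\|=\|A^Td\|$. It follows that

$$\hat\nu_V\le\frac{\langle\nabla g_A(w),d\rangle}{\|A^Td\|^2}$$

whenever $w\notin W$ and $p$ is the point of $W$ nearest to $w$ in the norm $\|A^T\cdot\|$.

Let $p$ be the endpoint with $p_3=-2\delta$, and let $w=p+d$ with $d=(0,-2,\delta)^T$. Then $(AA^Td)_3=-\frac32\delta+\delta^2<0$. So $\langle AA^Td,q-p\rangle\le0$ for all $q\in W$, and $p$ is the nearest point. Direct substitution gives

$$(N_1,\dots,N_5)=\delta^2\big(0,\ 4,\ \tfrac54,\ \tfrac94,\ 0\big),\qquad\|A^Td\|^2\ge4,$$

which proves the bound.

**Step 2: $\hat\nu_A\ge(2-O(\delta))\delta^2$.** Let $w\notin W$, and let $p$ be its Euclidean projection onto $W$. It suffices to show that $N=N_1+\dots+N_4$ is at least $(1-O(\delta))a\|d\|^2$. We may assume that

$$N<a\|d\|^2.\tag{A.2}$$

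Changing the sign of $w_3$ leaves $N$ unchanged, so we may also assume $w_3\ge0$. Put $\sigma=w_3/2\ge0$, $e=d_3/2\ge0$ and $\rho=\delta(d_1-d_2)$. Then

$$N_3=(\rho+e)\operatorname{shrink}(1-\delta+\rho+\sigma),\qquad N_4=(\rho-e)\operatorname{shrink}(1-\delta+\rho-\sigma).$$

If $e>0$, then $\sigma=\delta+e$, and so

$$N_3\ge\max\{\rho+e,0\}^2.\tag{A.3}$$

Checking the three linear pieces of shrink gives $N_1\ge\frac{\bar x_1}{\bar x_1+2}d_1^2\ge\frac12d_1^2$. Together with (A.2), (A.3) and $|\rho|\le\sqrt2\,\delta\|d\|$, this shows that $d_1$ and $d_3$ are $O(\delta)\|d\|$. Therefore

$$t:=|d_2|=(1+O(\delta))\|d\|.$$

If $d_2\ge-a$, then $N_2=t^2$, contrary to (A.2). So $d_2=-t<-a$, which gives $N_2\ge at$ and $\rho=(1+O(\delta))\delta t>0$. Now (A.2) yields $t<\|d\|^2\le2t^2$, so $t>\frac12$.

We claim that $N_3+N_4\ge2\rho(\rho-\delta)$. If $e>\rho$, this follows from (A.3). If $e\le\rho$, the inequality $\operatorname{shrink}(\tau)\ge\tau-1$ gives

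$$N_3+N_4\ge(\rho+e)(\rho-\delta+\sigma)+(\rho-e)(\rho-\delta-\sigma)=2\rho(\rho-\delta)+2\sigma e,$$

and the claim follows again. Using $t>\frac12$, we obtain

$$N\ge at+2\rho^2-2\rho\delta=(1+O(\delta))\,at^2=(1+O(\delta))\,a\|d\|^2.$$

This completes Step 2. For small $\delta$, the two steps give

$$\frac{\hat\nu_A}{\|A\|^2}\ge(2-O(\delta))\delta^2>\frac{15}8\delta^2\ge\frac{\hat\nu_V}{\|V\|^2}.\qquad\square$$

## References

[1] D. Amelunxen and P. Bürgisser, A coordinate-free condition number for convex programming, *SIAM J. Optim.* 22 (2012) 1029–1041.

[2] J. Antezana, G. Corach, M. Ruiz and D. Stojanoff, Nullspaces and frames, *arXiv:math/0411433* (2004).

[3] R.A. Horn and C.R. Johnson, *Topics in Matrix Analysis*, Cambridge University Press, 1991.

[4] M.-J. Lai and W. Yin, Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent algorithm, *SIAM J. Imaging Sci.* 6 (2013) 1059–1091.

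[5] J.F. Peña, J.C. Vera and L.F. Zuluaga, Equivalence and invariance of the chi and Hoffman constants of a matrix, *arXiv:1905.06366* (2019).

[6] T. Sun, H. Zhang and L. Cheng, Precondition techniques for accelerated linearized Bregman algorithms, *Pac. J. Optim.* 11 (2015) 527–548.

[7] W. Yin, S. Osher, D. Goldfarb and J. Darbon, Bregman iterative algorithms for $\ell_1$-minimization with applications to compressed sensing, *SIAM J. Imaging Sci.* 1 (2008) 143–168.

[8] H. Zhang and W. Yin, Gradient methods for convex minimization: better rates under weaker conditions, *arXiv:1303.4645* (2013).
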